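\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\meb}{r_{\mathrm{meb}}}

\title{The Empty Sphere as a Least Favorable Law:\\ A Short Proof of Delaunay Matching Minimaxity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When mean outcomes have bounded curvature, Delaunay Matching has the smallest worst-case bias of all convex matching estimators, at every target and for every design \citep{opocher_2026}.
Can this be shown without computing the worst-case bias of its competitors?
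I give a proof that consists of Jensen's inequality and a sign check, both applied to the quadratic that vanishes on the empty circumsphere.
The same quadratic identifies all optimal weights, extends minimaxity to every estimator that imputes a nonnegative value from nonnegative outcomes, and yields the geometric representation of the data collection problem.
\end{abstract}

\section{Introduction}

Researchers often impute the missing outcome of a target unit with a weighted average of the outcomes of other units, called donors.
When the target lies in the convex hull of the donors, many averages typically reproduce its covariates exactly.
The main theorem of \citet{opocher_2026} selects among them.
If the mean outcome has a bounded Hessian, worst-case bias is minimized by the barycentric weights of the Delaunay simplex that contains the target.

The existing proof has three steps.
A Taylor expansion bounds the bias of arbitrary weights $\delta$ at a target $x$ by a multiple of $\sum_i\delta_i\|X_i-x\|^2$.
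A variance identity rewrites this sum as a height above a paraboloid and shows that the bound is attained.
A supporting hyperplane then solves the linear program of minimizing that height.
Is it necessary to evaluate every competitor and then optimize?
And which property of the competitors makes them lose?

My first contribution is a proof that evaluates no competitor's worst case.
Consider the convex quadratic $q$ of maximal curvature that vanishes on the circumsphere of the Delaunay simplex.
By Jensen's inequality, the absolute bias of Delaunay Matching never exceeds $-q(x)$.
But $q$ is itself a possible mean outcome, and it is nonnegative at every donor because the sphere is empty.
Any average of donors therefore overshoots $q(x)$ by at least $-q(x)$.
This is the entire argument.
Jensen's inequality, used for a single weight vector, takes the place of the first step above, and the variance identity and the linear program drop out.

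My second contribution follows from how little this argument asks of a competitor.
It never uses that the competing weights balance the covariates, sum to one, or ignore the outcomes.
Delaunay Matching is thus minimax among all estimators, linear or not, that impute a nonnegative value from nonnegative outcomes.
For such estimators, the squared-distance formula on which the existing proof rests is unavailable.

\paragraph{Related Literature.}
The model and the statements of Theorems~\ref{thm:minimax} and~\ref{thm:collection} are those of \citet{opocher_2026}.
Their closest antecedents are in the literature on interpolation.
\citet{omohundro_1990} shows that, under bounded second derivatives, the Delaunay triangulation has the smallest pointwise worst-case error among triangulations, by connecting the Delaunay criterion to quadratic error functions.
\citet{waldron_1998} gives the sharp error bound on a simplex in terms of its circumsphere, and \citet{cao_wen_yuan_2022} rederive it by a short Taylor argument.
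The quadratic $q$, as the worst-case error on its own simplex, comes from this work.
Adding a quadratic to make a smooth function convex is also a standard device; see \citet{guessab_schmeisser_2005} and \citet{guessab_2013} for sharp error bounds based on convexity, which the latter connects to Delaunay triangulations.

A second literature studies the linear program.
\citet{rajan_1994} shows that Delaunay weights solve it and relates its value to minimum enclosing balls.
\citet{pages_wilbertz_2012} combine the program with a Taylor bound in their theory of dual quantization.
\citet{abadie_lhour_2021} and \citet{abadie_shang_2026} use it to select among synthetic controls.
Up to scale, $q$ is the gap between the paraboloid and the supporting hyperplane that solves this program.
What I add is to use that gap directly as a least favorable law, in the sense of \citet{wald_1950}, against all competitors at once.
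This is a one-sided version of a familiar lower bound in optimal recovery, which uses a function that vanishes on all the data \citep{micchelli_rivlin_1977}.
None of these results is invoked in the proofs.

Section~\ref{sec:problem} sets up the model.
Section~\ref{sec:minimax} states the minimax theorem and its extension, Section~\ref{sec:refinement} treats data collection, and Section~\ref{sec:conclusions} concludes.
Appendix~\ref{sec:proofs} contains the proofs.

\section{The Statistical Decision Problem}
\label{sec:problem}

Unit $i$ has covariates $X_i$ in a convex set $\mathcal X\subseteq\mathbb R^d$, potential outcomes $Y_i(0),Y_i(1)$, and treatment status $D_i\in\{0,1\}$.
Their joint distribution is $P$.

\paragraph{Estimand.}
For $t\in\{0,1\}$, let $\mu_t(x):=\E_P[Y_i(t)\mid X_i=x,D_i=0]$.
The parameter to be estimated is $\tau(x):=\mu_1(x)-\mu_0(x)$.
Fix a curvature bound $0<c<\infty$.

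\begin{assumption}[Treated Outcomes]\label{ass:outcomes}
$Y_i(1)=f(X_i)+U_i$, with $\E_P[U_i\mid X_i=x,D_i=t]=0$ for all $x$ and $t$, and
\[
f\in\mathcal F_c:=\Big\{f\in C^2(\mathcal X):\ \sup_{x\in\mathcal X}\|\nabla^2f(x)\|_{\mathrm{op}}\le c\Big\}.
\]
\end{assumption}

The function $f$ is called the causal law, and $\mathcal P_c$ collects the distributions allowed by Assumption~\ref{ass:outcomes}.
Every $f\in\mathcal F_c$ is the causal law of some $P\in\mathcal P_c$: set $Y_i(1)=f(X_i)$.

\paragraph{Sampling.}
Only the treated outcome has to be imputed.

\begin{assumption}[Available Data]\label{ass:data}
The function $\mu_0$ is known, and the sample $S^n=(X_i,Y_i)_{i=1}^n$, with $Y_i=Y_i(1)$, consists of independent draws from $P$ conditional on $D_i=1$.
\end{assumption}

The sampled units are the donors, $\mathbf X^n=(X_1,\dots,X_n)$ is the design, and the targets are the points of $\conv(\mathbf X^n)$.

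\paragraph{Decision Problem.}
An estimator $m$ returns $\hat\tau_m(x)=m(S^n,\mu_0,x)$.
At each target, the researcher wants to minimize the worst-case conditional bias
\[
L_n(m,x):=\sup_{P\in\mathcal P_c}\big|\E_P[\hat\tau_m(x)-\tau(x)\mid\mathbf X^n]\big|.
\]

\begin{definition}[Convex Matching Estimators]
Let $\Delta$ be the set of rules that assign to each design and target weights $\delta_i=\delta(\mathbf X^n,x)_i$ with
\[
\delta_i\ge0,\qquad\sum_i\delta_i=1,\qquad\sum_i\delta_iX_i=x.
\]
The class $\mathcal M_\delta$ consists of the estimators $m_\delta(S^n,\mu_0,x)=\sum_i\delta_iY_i-\mu_0(x)$ with $\delta\in\Delta$.
\end{definition}

The two assumptions give $\mu_1(x)=f(x)$ and $\E_P[Y_i\mid\mathbf X^n]=f(X_i)$.
Since $\mu_0(x)$ cancels from the estimation error,
\begin{equation}\label{eq:bias}
L_n(m_\delta,x)=\sup_{f\in\mathcal F_c}\Big|\sum_i\delta_if(X_i)-f(x)\Big|.
\end{equation}

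\section{Delaunay Matching Minimaxity}
\label{sec:minimax}

This section defines the estimator and states its optimality.
The only geometric input is the definition of \citet{delaunay_1934}.

\begin{definition}[Delaunay Triangulation]
A triangulation of $\conv(\mathbf X^n)$ with vertices at the donors is Delaunay if the vertices of each simplex lie on a sphere, its circumsphere, that has no donor strictly inside.
\end{definition}

\begin{definition}[Delaunay Matching Estimator]
Given a target $x$, take any simplex $\sigma$ that contains $x$ in a Delaunay triangulation, with one donor chosen at each vertex.
Give these donors the barycentric coordinates of $x$ as weights $\lambda_i$, and set $\lambda_i=0$ for the others.
The estimator $m_\del\in\mathcal M_\delta$ uses the weights $\lambda$.
\end{definition}

No general position condition is imposed.
Donors may coincide, share a sphere, or lie in a proper affine subspace.

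\begin{theorem}[Minimaxity; \citealp{opocher_2026}, Theorem 1]\label{thm:minimax}
Let Assumptions~\ref{ass:outcomes} and~\ref{ass:data} hold.
For every design $\mathbf X^n$ and every $x\in\conv(\mathbf X^n)$,
\[
L_n(m_\del,x)=\min_{m\in\mathcal M_\delta}L_n(m,x)=\frac c2\big(r^2-\|x-a\|^2\big),
\]
where $a$ and $r$ are the center and radius of the circumsphere of $\sigma$.
\end{theorem}

\paragraph{Proof Sketch.}
Picture the causal law
\begin{equation}\label{eq:q}
q(y):=\frac c2\big(\|y-a\|^2-r^2\big)
\end{equation}
as a bowl that dips below zero exactly inside the circumsphere.
No donor sits in the dip, so every matching estimator misses at least its depth $-q(x)$ at the target.
No causal law bends more than the bowl, so an estimator that uses only donors on the rim never misses by more than that depth.
Delaunay Matching is such an estimator.

\medskip

The same two observations describe all ties and allow many more competitors.
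Call an estimator \emph{positivity preserving} if its imputed outcome $\hat\tau_m(x)+\mu_0(x)$ is nonnegative whenever $Y_1,\dots,Y_n$ are.
Besides $\mathcal M_\delta$, this class contains weighted medians and averages whose nonnegative weights are tuned on the outcomes, for instance by cross-validation.

\begin{corollary}[Ties and Nonlinear Competitors]\label{cor:extension}
In the setting of Theorem~\ref{thm:minimax}:
\begin{enumerate}
\item[(i)] An estimator in $\mathcal M_\delta$ is minimax at $x$ if and only if all its weight is on donors that lie on the circumsphere of $\sigma$. If the donors chosen at the vertices are the only such donors, the minimax weights are unique.
\item[(ii)] Every positivity-preserving estimator $m$ satisfies $L_n(m,x)\ge L_n(m_\del,x)$.
\end{enumerate}
\end{corollary}

The next two examples show that ties occur and that part (ii) does not extend to all estimators.

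\begin{example}[Donors on a common circle]
With donors at $(\pm1,0)$ and $(0,\pm1)$ and the target at the origin, the horizontal pair, the vertical pair, and every mixture of the two have worst-case bias $c/2$.
\end{example}

\begin{example}[Negative weights]
Place donors at $(-h,0)$, $(h,0)$, $(0,1)$, $(0,2)$ and the target at the origin.
Convex matching must average the first two, and has bias $ch^2/2$ under $f(y)=\frac c2\|y\|^2$.
The imputation $2Y_3-Y_4$ has absolute bias $\big|\int_0^1\!\int_0^1\partial_{22}f(0,s+t)\,ds\,dt\big|\le c$ for every $f\in\mathcal F_c$.
It is strictly better when $h>\sqrt2$.
\end{example}

\section{Minimax Refinement}
\label{sec:refinement}

This section applies the same quadratic to the choice of one more donor.
The researcher picks $z\in\conv(\mathbf X^n)$ and forms $\mathbf X^{n+1}=(X_1,\dots,X_n,z)$, which has the same convex hull.

\begin{definition}[One-Step Collection Problem]
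For $k\in\{n,n+1\}$, let $R(\mathbf X^k):=\sup_{x\in\conv(\mathbf X^n)}L_k(m_\del,x)$.
The collection problem is to minimize $R(\mathbf X^{n+1})$ over $z\in\conv(\mathbf X^n)$.
\end{definition}

Write $T(\mathbf X^k)$ for a Delaunay triangulation of $\mathbf X^k$.
For a simplex $\sigma$, let $B(\sigma)$ be the closed ball bounded by its circumsphere and $\meb(\sigma)$ the radius of the smallest ball containing it.

\begin{theorem}[Collection Loss; \citealp{opocher_2026}, Theorem 2]\label{thm:collection}
Let Assumptions~\ref{ass:outcomes} and~\ref{ass:data} hold, and let $\sigma^\star$ maximize $\meb$ over $T(\mathbf X^n)$.
For every $z\in\conv(\mathbf X^n)$ and $k\in\{n,n+1\}$,
\begin{equation}\label{eq:meb}
R(\mathbf X^k)=\frac c2\max_{\sigma\in T(\mathbf X^k)}\meb(\sigma)^2.
\end{equation}
Moreover, $R(\mathbf X^{n+1})\le R(\mathbf X^n)$, with equality if $z\notin B(\sigma^\star)$.
The collection problem therefore reduces to minimizing $\max_{\sigma\in T(\mathbf X^{n+1})}\meb(\sigma)^2$ over $z\in\conv(\mathbf X^n)\cap B(\sigma^\star)$.
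\end{theorem}

The restriction on $z$ has a statistical explanation.
A donor outside $B(\sigma^\star)$ does not see the dip of the least favorable law for $\sigma^\star$, so that law causes at least as much bias as before.

\section{Conclusions}
\label{sec:conclusions}

The empty circumsphere defines a causal law under which no positivity-preserving estimator can beat the worst case of Delaunay Matching.
Exhibiting this law proves minimaxity without solving an optimization problem.
It also shows the price of any further reduction in worst-case bias: the estimator must sometimes impute a negative value from outcomes that are all nonnegative.

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $f\in\mathcal F_c$ and $\delta\in\Delta$.
The function $q(y)=\frac c2(\|y-a\|^2-r^2)$ has Hessian $cI$, so $q\in\mathcal F_c$ and $q\pm f$ are convex on $\mathcal X$.
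Since $q$ vanishes at the vertices of $\sigma$, Jensen's inequality at $x=\sum_i\lambda_iX_i$ reads $q(x)\pm f(x)\le\pm\sum_i\lambda_if(X_i)$.
Since the sphere is empty, $q(X_i)\ge0$ for all $i$.
These two facts give, respectively,
\begin{equation}\label{eq:chain}
\Big|\sum_i\lambda_if(X_i)-f(x)\Big|\ \le\ -q(x)\ \le\ \sum_i\delta_iq(X_i)-q(x).
\end{equation}
By \eqref{eq:bias}, $L_n(m_\del,x)\le-q(x)\le L_n(m_\delta,x)$, and taking $\delta=\lambda$ shows that the minimum is $-q(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extension}]
(i) If $\delta$ puts positive weight on a donor outside the sphere, the second inequality in \eqref{eq:chain} is strict, so $m_\delta$ is not minimax.
Otherwise $q$ vanishes at every donor with positive weight, and the first inequality holds with $\delta$ in place of $\lambda$ by the same use of Jensen's inequality.
The last claim follows because barycentric coordinates in a simplex are unique.

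(ii) Take $P\in\mathcal P_c$ with $Y_i(1)=q(X_i)$.
Given the design, all observed outcomes are nonnegative, so
\[
\hat\tau_m(x)-\tau(x)=\big(\hat\tau_m(x)+\mu_0(x)\big)-q(x)\ge-q(x)=L_n(m_\del,x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collection}]
Fix $\sigma\in T(\mathbf X^k)$, with circumcenter $a$ and circumradius $r$.
Theorem~\ref{thm:minimax} holds for any choice of the simplex containing the target, so $L_k(m_\del,x)=\frac c2(r^2-\|x-a\|^2)$ on all of $\sigma$.
This is largest at the point $p\in\sigma$ nearest to $a$.
To prove \eqref{eq:meb}, it thus suffices to verify the following identity, which goes back to \citet{rajan_1994}:
\begin{equation}\label{eq:radius}
r^2-\|p-a\|^2=\meb(\sigma)^2.
\end{equation}
Because $p$ is the projection of $a$ on the convex set $\sigma$, each vertex $v$ satisfies $(v-p)^\top(a-p)\le0$.
Hence $r^2=\|v-a\|^2\ge\|v-p\|^2+\|p-a\|^2$.
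The ball centered at $p$ with squared radius $r^2-\|p-a\|^2$ therefore contains $\sigma$, which gives ``$\ge$'' in \eqref{eq:radius}.
Conversely, let $b$ be the center of the smallest ball containing $\sigma$.
The inequality
\[
r^2-\|y-a\|^2\le\meb(\sigma)^2-\|y-b\|^2
\]
holds at the vertices, where the left side is zero.
It is affine in $y$ once $\|y\|^2$ is canceled, so it also holds at $y=p$, which gives ``$\le$''.

Next, the old Delaunay weights, with weight zero on $z$, are convex matching weights for $\mathbf X^{n+1}$.
Theorem~\ref{thm:minimax} then gives $R(\mathbf X^{n+1})\le R(\mathbf X^n)$.
If $z\notin B(\sigma^\star)$, the quadratic \eqref{eq:q} of $\sigma^\star$ is nonnegative at all $n+1$ donors.
The second inequality in \eqref{eq:chain} then applies to the new Delaunay weights, and $L_{n+1}(m_\del,x)\ge-q(x)$ for $x\in\sigma^\star$.
Maximizing over $\sigma^\star$ and using \eqref{eq:radius} yields
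\[
R(\mathbf X^{n+1})\ge\frac c2\,\meb(\sigma^\star)^2=R(\mathbf X^n).
\]
Every candidate in the nonempty set $\conv(\mathbf X^n)\cap B(\sigma^\star)$ is thus at least as good as every candidate outside it, and the search can be confined to that set.
\end{proof}

\end{document}
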